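\documentclass[runningheads,a4paper]{llncs}
\usepackage{amsmath,amssymb}

\newcommand{\csltl}{\textsf{csLTL}}
\newcommand{\ltl}{\textsf{LTL}}
\newcommand{\tccp}{\textit{tccp}}
\newcommand{\nx}{{\bigcirc}}
\newcommand{\U}{\mathbin{\mathcal{U}}}
\newcommand{\true}{\mathit{true}}
\newcommand{\false}{\mathit{false}}
\newcommand{\cl}{\mathit{cl}}
\newcommand{\own}{\mathit{own}}
\newcommand{\Ex}{\mathit{Ex}}

\title{The Cost of Contexts in Tableaux for LTL Formulas with Constraints}
\author{Claude}
\date{Autonomous unpublished manuscript}
\titlerunning{The Cost of Contexts in Tableaux for LTL with Constraints}
\institute{}

\begin{document}
\maketitle

\begin{abstract}
The decision procedure of Comini, Titolo and Villanueva for \ltl{} with
constraints is a one-pass tableau that handles eventualities by a context
rule. We determine how far the number of applications of this rule can be
reduced.

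We give unsatisfiable formulas of length $n$, over one two-valued stream,
whose refutation needs $2^{2^{\Omega(n)}}$ different applications. The bound
holds even when caching, subsumption, cuts on arbitrary formulas and all
reasoning by unfolding are free. It assumes that the rule is used as in the
procedure: contexts are conjunctions of literals over the closure of the
input, and the arguments of eventualities are Boolean combinations of such
literals. The bound also holds for propositional \ltl.

In the same calculus, $4^n$ applications suffice for every unsatisfiable
quantifier-free input if a context may be a disjunction of two such
conjunctions. Without streams, $2^n$ applications of the original rule
suffice. The three bounds are optimal up to the constant multiplying $n$, the
last one for constraint systems with arbitrarily many independent constraints.
\end{abstract}

\section{Introduction}

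In the timed concurrent constraint language \tccp{} \cite{BGM00}, agents
communicate through a store that can only grow, and values that change over
time are represented by streams. Comini, Titolo and Villanueva
\cite{CTV13,CTV14} verify \tccp{} programs by abstract diagnosis. Their method
ends with a validity check in \csltl, a linear temporal logic whose atoms are
constraints. For this check they adapt the one-pass tableau of Gaintzarain et
al.\ \cite{GHLNO09}.

The distinctive feature of that tableau is the \emph{context rule}. When an
eventuality is postponed, the other formulas of the node, which form its
context, are forbidden to hold together again before the eventuality is
fulfilled. The eventuality thus accumulates a \emph{history} of forbidden
contexts. The idea goes back to Kozen \cite{Kozen83}, and it dispenses both
with auxiliary graphs and with invariants.

Tree-shaped tableaux for \ltl{} can be doubly exponential, whereas
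graph-shaped ones are singly exponential (see the discussion in
\cite{Reynolds16}). An obvious reason is that a tree repeats work on different
branches. One may therefore hope to close the gap by caching refuted nodes,
closing nodes by subsumption, learning lemmas, or calling a solver as in
\cite{Abuin19}. For propositional dynamic logic, a suitable form of caching
does yield an optimal on-the-fly tableau \cite{GW09}.

In this work, we show that none of these techniques closes the gap for the
context rule, and that a small change to the rule does. We define a calculus
in which all the above techniques are free and only applications of the
context rule are counted. The \emph{width} of an application is the number of
contexts that it forbids at once, so that the tableau has width~1. For
unsatisfiable quantifier-free inputs of length at most $n$, the least number
of applications is, in the worst case, as follows.
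\begin{center}
\renewcommand{\arraystretch}{1.45}
\setlength{\tabcolsep}{8pt}
\begin{tabular}{|l|c|c|}
\hline
 & width $1$ & any fixed width $w\ge 2$\\ \hline
with streams & $2^{2^{\Theta(n)}}$ & $2^{\Theta(n)}$\\ \hline
without streams & $2^{\Theta(n)}$ & $2^{\Theta(n)}$\\ \hline
\end{tabular}
\end{center}
The lower bounds in the second row assume arbitrarily many independent
constraints, such as $x_1=1$, $x_2=1$, and so on.

Our main result is the doubly exponential lower bound
(Theorem~\ref{th:lower}). It applies to the procedure of \cite{CTV13} under
every selection strategy (Corollary~\ref{cor:tableau}). The hard formulas
express a simple safety property of one stream, and they have an inductive
invariant with $O(n)$ binary clauses. To our knowledge, no doubly exponential
lower bound was known for context-based proofs that may share subproofs, even
in the absence of cuts and subsumption. The remaining entries of the table
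come from Theorems~\ref{th:lower}, \ref{th:upper} and~\ref{th:free}.

\section{\csltl{} with streams and its tableau}\label{sec:logic}

Let $\mathbf C$ be a constraint system with entailment $\vdash$ and join
$\otimes$. The procedure of \cite{CTV13} treats existential quantifiers by
deleting them, so we consider only quantifier-free formulas.

\begin{definition}[formulas]
For constraints $c\in\mathbf C$, streams $S$ and values $v$ from a set of
constants containing $0$ and $1$, formulas are given by
\[
\phi ::= \true \mid \false \mid c \mid S\doteq v \mid \neg\phi \mid
\phi\wedge\phi \mid \nx\phi \mid \phi\U\phi .
\]
\end{definition}
The connectives $\vee$ and $\to$ are the usual abbreviations, $\Diamond\phi$
is $\true\U\phi$, and $\Box\phi$ is $\neg\Diamond\neg\phi$. A formula
$\theta\U\chi$ is an \emph{eventuality}. Atoms have length one.

A \emph{state} consists of a store in $\mathbf C$ and a current value for each
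stream. A \emph{trace} $r$ is an infinite sequence of states in which each
store entails the previous one. We write $r^t$ for its suffix from instant
$t\ge0$. We have $r\models c$ if the first store entails $c$, and
$r\models S\doteq v$ if the first value of $S$ is $v$. The Boolean connectives
and $\nx$ have their usual meaning. Finally, $r\models\theta\U\chi$ if there
is a \emph{witness}, that is, a $j\ge0$ with $r^j\models\chi$ and
$r^i\models\theta$ for all $i<j$.

These traces are the store sequences that \cite{CTV13} extracts from open
branches, extended with stream values. Our result about the tableau itself,
Corollary~\ref{cor:tableau}, is a syntactic statement and does not depend on
this choice of semantics.

\paragraph{The tableau.}
A tableau for a finite set $\Phi$ of formulas is a tree of sets of formulas
with root $\Phi$. In a node $\Gamma\cup\{\phi\}$ with $\phi\notin\Gamma$, the
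formula $\phi$ can be replaced according to Fig.~\ref{fig:rules}. The set
$\Gamma$ is the \emph{context}, and
$\Gamma^*=\bigvee_{\psi\in\Gamma}\neg\psi$. The context rule is R6.

\begin{figure}[t]
\centering
\renewcommand{\arraystretch}{1.2}
\setlength{\tabcolsep}{6pt}
\begin{tabular}{|c|c|c|c|}
\hline
 & $\phi$ & left child & right child\\ \hline
R1 & $\neg\neg\theta$ & $\theta$ & \\
R2 & $\theta\wedge\chi$ & $\theta,\ \chi$ & \\
R3 & $\neg(\theta\wedge\chi)$ & $\neg\theta$ & $\neg\chi$\\
R4 & $\neg(\theta\U\chi)$ & $\neg\theta,\ \neg\chi$ &
     $\theta,\ \neg\chi,\ \neg\nx(\theta\U\chi)$\\
R5 & $\theta\U\chi$ & $\chi$ & $\theta,\ \neg\chi,\ \nx(\theta\U\chi)$\\
R6 & $\theta\U\chi$ & $\chi$ &
     $\theta,\ \neg\chi,\ \nx((\Gamma^*\wedge\theta)\U\chi)$\\ \hline
\end{tabular}
\caption{The tableau rules of \cite{CTV13}.}\label{fig:rules}
\end{figure}

If a node $\Gamma$ contains only atoms, formulas $\nx\phi$ and negations of
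these, its child is
\[
\mathsf{next}(\Gamma)=\{\phi\mid\nx\phi\in\Gamma\}\cup
\{\neg\phi\mid\neg\nx\phi\in\Gamma\}\cup(\Gamma\cap\mathbf C).
\]
A \emph{persistence clause} also copies each atom $S\doteq v$ of $\Gamma$ to
the child, unless $\Gamma$ contains $\nx(S\doteq v')$ for some $v'\ne v$. The
applications of $\mathsf{next}$ divide a branch into \emph{stages}
$0,1,2,\dots$ A node is \emph{inconsistent} if it contains $\false$ (or
$\neg\true$), a pair $\phi,\neg\phi$, or a pair $c,\neg c'$ with $c\vdash c'$.
Inconsistent nodes are not expanded. A tableau is \emph{closed} if every
branch ends in such a node.

The procedure builds a \emph{systematic} tableau. Each node has at most one
\emph{distinguished} eventuality. Rule R6 is applied to this eventuality, and
R5 to all the others. The eventuality created by R6 under $\nx$ inherits the
distinction, and a new eventuality is distinguished only when there is none.
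We place no restriction on the order in which formulas are selected or
distinguished.

\section{A calculus for context-based refutations}\label{sec:calculus}

In order to cover optimized versions of the tableau, we introduce a calculus
that grants for free everything that follows from unfolding $\U$.

\subsection{Basic rules}

\begin{definition}[pre-model]
A \emph{pre-model} consists of a trace and a map $V$ from all formulas to
subsets of $\mathbb N$. Atoms are evaluated on the trace, the Boolean
connectives and $\nx$ are evaluated as usual, and
\[
t\in V(\theta\U\chi)\iff t\in V(\chi)\ \text{ or }\
\bigl(t\in V(\theta)\text{ and }t+1\in V(\theta\U\chi)\bigr).
\]
A formula $\phi$ \emph{holds} in the pre-model if $V(\phi)=\mathbb N$.
\end{definition}
Thus a pre-model may postpone an eventuality forever.

The \emph{closure} $\cl(\Phi)$ consists of the subformulas of $\Phi$ and the
formulas $\nx(\theta\U\chi)$ for subformulas $\theta\U\chi$. A formula is
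\emph{basic} if it is a Boolean combination of members of $\cl(\Phi)$. A
\emph{cube} is a conjunction of members of $\cl(\Phi)$ and their negations.

\begin{definition}[refutation]\label{def:ref}
A \emph{refutation} of $\Phi$ is a finite sequence of formulas, called
\emph{lines}, that ends with $\neg\bigwedge\Phi$. Each line is obtained by one
of the following rules.
\begin{description}
\item[(L)] Infer any formula that holds in every pre-model in which all the
earlier lines hold.
\item[(M)] From earlier lines $\theta\to\theta'$ and $\chi\to\chi'$, infer
$(\theta\U\chi)\to(\theta'\U\chi')$.
\item[(C)] Let $\gamma$ be a disjunction of cubes and let $\theta,\chi$ be
basic. From the earlier line
\begin{equation}\label{eq:premise}
\gamma\to\neg\Bigl(\chi\vee\bigl(\theta\wedge
\nx((\neg\gamma\wedge\theta)\U\chi)\bigr)\Bigr),
\end{equation}
infer $\gamma\to\neg(\theta\U\chi)$.
\end{description}
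An application of \textup{(C)} is a \emph{context step}, and its \emph{width}
is the number of cubes in $\gamma$. A refutation has width $w$ if all its
context steps have width at most $w$. Its \emph{cost} is the number of its
context steps.
\end{definition}

The formulas in (L) and (M) are arbitrary. Rule (L) covers cuts, weakening,
finite unrolling and calls to a propositional or constraint solver. Rule (M)
covers subsumption between histories: a node refuted with some history is also
refuted with any larger one. Caching is covered because a line can be used any
number of times.

Some versions of the context rule also replace the last $\chi$ in
\eqref{eq:premise} by $\neg\gamma\wedge\chi$. This makes no difference here.
The modified premise yields $\chi\to(\neg\gamma\wedge\chi)$, and then (M) and
(L) give \eqref{eq:premise}.

\begin{lemma}[soundness]\label{lem:sound}
Every line of a refutation is valid.
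\end{lemma}
\begin{proof}
Every trace with its usual semantics is a pre-model, so (L) is sound. Rule (M)
is clearly sound. For (C), let $r\models\gamma\wedge(\theta\U\chi)$ with
witness $j$. Take the largest $i\le j$ with $r^i\models\gamma$. Then
\eqref{eq:premise} fails on $r^i$. \qed
\end{proof}

\subsection{From tableaux to refutations}

Two applications of R6 are \emph{different} if they differ in the context or
in the eventuality.

\begin{proposition}\label{prop:sim}
Suppose that $\Phi$ has a closed systematic tableau with $N$ different
applications of R6, in which the persistence clause never adds a formula. Then
$\Phi$ has a refutation of width $1$ and cost at most $N$.
\end{proposition}
\begin{proof}
Call a formula \emph{plain} if it is a member of $\cl(\Phi)$ preceded by any
number of negations. We claim that, at the start of each stage, all formulas
are plain except possibly the distinguished eventuality, whose left argument
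is basic and whose right argument is in $\cl(\Phi)$.

Rules R1--R5 turn plain formulas into plain formulas, and the left child of R6
receives a plain formula. The right child of R6 receives a basic formula, a
plain formula and the new distinguished eventuality under $\nx$. After that,
R6 cannot be applied again in the same stage, and the basic formula is
decomposed into plain ones before $\mathsf{next}$ applies. This proves the
claim by induction. It also shows that every context of R6 consists of plain
formulas, so its conjunction is a cube up to double negations.

We now derive $\neg\bigwedge\Delta$ for each node $\Delta$, from the leaves to
the root. For inconsistent nodes, for R1--R5 and for $\mathsf{next}$, this is
an application of (L). For R6, let $\gamma$ be the cube of the context
$\Gamma$. Since $\neg\gamma$ is propositionally equivalent to $\Gamma^*$, the
lines of the two children give \eqref{eq:premise} by (L) and (M). Rules (C)
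and (L) then give the line of the node. A repeated application of R6 reuses
this line. \qed
\end{proof}

\section{A doubly exponential lower bound}\label{sec:lower}

\subsection{The hard formulas}

Fix a stream $S$. Write $z$ for $S\doteq0$ and $o$ for $S\doteq1$. Let
\begin{align*}
I_1&=\nx z, & I_{j+1}&=\nx z\wedge\nx I_j,\\
T_m&=\nx^m z\vee(\nx^m o\wedge\nx^{m+1}z), & g&=\neg z\wedge\neg\nx z,
\end{align*}
and define
\[
\Phi_m=\{\,I_m,\ \Box T_m,\ \Diamond g\,\}.
\]
This set has length $O(m)$. The formula $I_m$ says that $S$ is $0$ at instants
$1,\dots,m$. The formula $\Box T_m$ describes a process that schedules its
output $m$ instants ahead and follows each $1$ by a $0$. The formula
$\Diamond g$ asks for two consecutive nonzero values. Hence $\Phi_m$ is
unsatisfiable, even if $z$ and $o$ are read as unrelated propositions. It
corresponds to the validity check for $I_m\to(\Box T_m\to\neg\Diamond g)$, an
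implication of the form considered in \cite[Sect.~5]{CTV13}.

\begin{example}\label{ex:inv}
Let $\gamma=\Box T_m\wedge\bigwedge_{0\le j<m}(\nx^jz\vee\nx^{j+1}z)$. Rule
(L) gives
\[
(I_m\wedge\Box T_m)\to\gamma,\qquad \gamma\to\nx\gamma,\qquad
\gamma\to\neg g .
\]
It therefore gives \eqref{eq:premise} with $\theta=\true$ and $\chi=g$. After
writing $\gamma$ as a disjunction of cubes, one context step of large width
refutes $\Phi_m$.
\end{example}

So the calculus proves for free that $\gamma$ is an inductive invariant. The
whole cost lies in passing from this fact to $\neg\Diamond g$.

\subsection{Postponing an eventuality forever}

In this subsection we extract from any refutation a family of context steps
that depend on each other in a controlled way. The setting is slightly more
general than $\Phi_m$, since we use it again in Sect.~\ref{sec:free}.

Let $\Phi=\{I,\Box T,\Diamond g\}$, where $I$, $T$ and $g$ do not contain $\U$
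and $T\wedge g$ is satisfiable. The only eventualities in $\cl(\Phi)$ are
$\Diamond g$ and $\Diamond\neg T$. For a basic formula $\alpha$, let
$\hat\alpha$ be the result of replacing $\Diamond g$ by $\true$ and
$\Diamond\neg T$ by $\false$. A trace is \emph{bad} if it satisfies
$\Box T\wedge\neg g\wedge\Diamond g$. On bad traces, $\alpha$ and $\hat\alpha$
have the same truth value.

For a context step $a$, we write $\gamma_a,\theta_a,\chi_a$ for the formulas
that it uses in rule (C). Steps are ordered by the positions of their
conclusions.

\begin{lemma}[descent]\label{lem:descent}
Let $X$ be a suffix-closed set of traces satisfying $\Box T$. Suppose that
some trace $r_0\models I\wedge\Box T$ has a suffix in $X$. For a context step
$a$, put
\[
A_a=\{x\in X\mid x\models\neg\hat\gamma_a\wedge\hat\theta_a\}.
\]
Every refutation of $\Phi$ has a set of context steps, called
\emph{critical}, with the following properties.
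\begin{enumerate}
\item If $a$ is critical, then $\gamma_a$ is false on every bad trace.
\item There is a critical step $a_0$ such that $\hat\theta_{a_0}$ is true on
every trace of $X$ and $\hat\gamma_{a_0}$ is true on some trace of $X$.
\item Let $a$ be critical, and let $r\in X$ satisfy
$\hat\gamma_a\wedge\Box\hat\theta_a\wedge\Diamond\Box\neg\hat\gamma_a$. Then
there is a critical step $b$, strictly earlier than $a$, such that
$\hat\theta_b$ is true on every trace of $A_a$ and some suffix of $r$
satisfies $\hat\gamma_b\wedge\Box\hat\theta_b$.
\end{enumerate}
\end{lemma}

\begin{proof}
Call an arbitrary eventuality $\theta\U\chi$ \emph{admissible} if $g\to\chi$
is valid and $\theta$ is true on all bad traces. An admissible eventuality is
true on every bad trace, because the suffixes of a bad trace remain bad until
$g$ first holds.

\smallskip\noindent\emph{A family of pre-models.}
Let $Y$ consist of $X$ and the suffixes of $r_0$. For $A\subseteq X$ we define
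a relation $r\Vdash_A\phi$ for $r\in Y$. Its clauses are those of $\models$,
except that $r\Vdash_A\theta\U\chi$ holds iff
\begin{itemize}
\item there is a witness with respect to $\Vdash_A$, or
\item $\theta\U\chi$ is $A$-exempt and $r^i\Vdash_A\theta$ for all $i\ge0$.
\end{itemize}
Here $\theta\U\chi$ is \emph{$A$-exempt} if it is admissible and
$x\Vdash_X\theta$ for all $x\in A$. Note that exemption always refers to
$\Vdash_X$. The relation $\Vdash_X$ is defined first, by induction on
formulas, and the other relations are defined after it.

Under $\Vdash_A$, each eventuality is read either as a strong until everywhere
or as a weak until everywhere. Both readings obey the unfolding law. Hence
$V(\phi)=\{t\mid r^t\Vdash_A\phi\}$ is a pre-model for each $r\in Y$.

The formula $\Diamond g$ is $A$-exempt, so it is true throughout $Y$ under
$\Vdash_A$. The formula $\Diamond\neg T$ is not admissible, since $T\wedge g$
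is satisfiable, so it is false throughout $Y$. Consequently
\begin{equation}\label{eq:basic}
r\Vdash_A\alpha\iff r\models\hat\alpha
\qquad\text{for basic $\alpha$ and $r\in Y$.}
\end{equation}
In particular, the last line of the refutation fails at $r_0$ under
$\Vdash_X$. Let $\lambda_0$ be the first line that fails somewhere in $Y$
under $\Vdash_X$. We call a context step $a$ \emph{critical} if
$\theta_a\U\chi_a$ is admissible and the conclusion of $a$ is not later than
$\lambda_0$.

Item~1 follows at once. On a bad trace $\theta_a\U\chi_a$ is true, and the
conclusion of $a$ is true by Lemma~\ref{lem:sound}.

\smallskip\noindent\emph{Claim 1.}
Let $A\subseteq X$, and let $Z\subseteq Y$ be suffix-closed. Suppose that some
line not later than $\lambda_0$ fails somewhere in $Z$ under $\Vdash_A$. Then
the first such line is the conclusion of a critical step $b$. Moreover,
$\hat\theta_b$ is true on all of $A$, and some trace of $Z$ satisfies
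$\hat\gamma_b\wedge\Box\hat\theta_b$.

\smallskip
Let $\lambda$ be that first line. Every earlier line is valid, holds on $Y$
under $\Vdash_X$, and holds on $Z$ under $\Vdash_A$. By the third property,
each trace of $Z$ gives a pre-model of the earlier lines. So $\lambda$ is not
obtained by (L).

Suppose that $\lambda$ is obtained by (M) from $\theta\to\theta'$ and
$\chi\to\chi'$. By the first two properties, if $\theta\U\chi$ is $A$-exempt
then so is $\theta'\U\chi'$. By the third property, $\lambda$ then holds on
$Z$ under $\Vdash_A$, a contradiction.

Thus $\lambda$ is the conclusion of a context step $b$, and
$r\Vdash_A\gamma_b\wedge(\theta_b\U\chi_b)$ for some $r\in Z$. If the
eventuality had a witness, the argument of Lemma~\ref{lem:sound} would show
that the premise of $b$ fails under $\Vdash_A$ at a suffix of $r$. This is
impossible. Hence $\theta_b\U\chi_b$ is $A$-exempt and $r^i\Vdash_A\theta_b$
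for all $i$. Claim~1 now follows from \eqref{eq:basic}.

\smallskip\noindent\emph{Claim 2.}
Let $a$ be critical, and let $r\in Y$ satisfy
$\hat\gamma_a\wedge\Box\hat\theta_a\wedge\Diamond\Box\neg\hat\gamma_a$. Then
the premise of $a$ fails under $\Vdash_{A_a}$ at some suffix of $r$.

\smallskip
Let $E=(\neg\gamma_a\wedge\theta_a)\U\chi_a$. This eventuality is admissible
by item~1, and so it is $A_a$-exempt by \eqref{eq:basic}. Let $t$ be the last
instant with $r^t\models\hat\gamma_a$. All later suffixes satisfy
$\neg\hat\gamma_a\wedge\hat\theta_a$. Therefore
$r^t\Vdash_{A_a}\gamma_a\wedge\theta_a\wedge\nx E$, which proves Claim~2.

\smallskip
For item~2, apply Claim~1 with $A=X$ and $Z=Y$. The line $\lambda_0$ is the
conclusion of a critical step $a_0$ such that $\hat\theta_{a_0}$ is true on
$X$, and some $r\in Y$ satisfies $\hat\gamma_{a_0}\wedge\Box\hat\theta_{a_0}$.
Suppose that $\hat\gamma_{a_0}$ is false on all of $X$. Then $A_{a_0}=X$.
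Since $r$ has a suffix in $X$, Claim~2 shows that the premise of $a_0$ fails
in $Y$ under $\Vdash_X$. This contradicts the choice of $\lambda_0$.

For item~3, Claim~2 shows that the premise of $a$ fails under $\Vdash_{A_a}$
at a suffix of $r$. Apply Claim~1 with $A=A_a$ and with $Z$ the set of
suffixes of $r$. The conclusion of the resulting step $b$ is not later than
the premise of $a$, so $b$ is strictly earlier than $a$. \qed
\end{proof}

\subsection{Counting context steps}

We return to $\Phi_m$. Let $k\ge2$, $\ell=5k+12$ and $m=2\ell+1$. We identify
an infinite binary word with the trace in which $S$ takes these values and the
rest of the state is fixed. Positions are numbered from $0$. For basic
$\alpha$, the truth of $\hat\alpha$ on such a word depends only on its first
$m+2$ letters.

A \emph{block} is one of the $2^k$ words of length $\ell$ of the form
\[
10\,10\,10\,100\;\delta_1\cdots\delta_k\;100,
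\qquad \delta_i\in\{10\,100,\ 100\,10\}.
\]
Let $X$ be the set of suffixes of infinite concatenations of blocks. The words
of $X$ contain neither $11$ nor $000$, and in particular they satisfy
$\Box T_m$. For any block $u$, the word $r_0=0^{m+1}u^\omega$ satisfies
$I_m\wedge\Box T_m$. The word $110^\omega$ satisfies $T_m\wedge g$. So
Lemma~\ref{lem:descent} applies.

In a concatenation of blocks, the factor $1010101$ occurs exactly where a
block starts. For $x\in X$, let the \emph{owner} $\own(x)$ be the first block
of $x$ that starts at a position $\ge2$. This block starts at a position
$\le\ell+1$, so $\own(x)$ is determined by positions $2,\dots,m-1$ of $x$.

The next lemma says that a cube which excludes the bad traces covers at most
one owner.

\begin{lemma}\label{lem:owner}
Let $\kappa$ be a cube that is false on all bad traces. If $x,x'\in X$ both
satisfy $\hat\kappa$, then $\own(x)=\own(x')$.
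\end{lemma}
\begin{proof}
Otherwise $x$ and $x'$ differ at some position $j$ with $2\le j\le m-1$. By
symmetry, assume $x_j=0$ and $x'_j=1$. Let $y$ be $x$ with position $j$
changed to $1$.

Since $x$ has no factor $000$, one of the neighbours of position $j$ carries a
$1$, and so $y\models\Diamond g$. Positions $0$, $1$ and all positions $\ge m$
are unchanged, so $y\models\neg g\wedge\Box T_m$. Thus $y$ is bad.

For each $\phi\in\cl(\Phi_m)$, the formula $\hat\phi$ is of one of three
kinds.
\begin{enumerate}
\item It is $\nx^iz$ or $\nx^io$ for some $i\ge0$.
\item It is $I_i$ or $\nx I_i$, and so says that all positions of some set
carry a $0$.
\item It depends only on positions $0$, $1$, $m$ and $m+1$. This covers the
constants and the remaining subformulas of $g$ and $\neg T_m$.
\end{enumerate}
Suppose that $\hat\phi$ has the same value on $x$ and $x'$. We check that it
has this value on $y$. For the first kind, $y$ agrees at each position with
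$x$ or with $x'$. For the third kind, $y$ agrees with $x$. A formula of the
second kind that is false on $x$ is also false on $y$. If it is true on $x$
and $x'$, then its set does not contain $j$, and it is true on $y$.

Hence $y\models\hat\kappa$. As $y$ is bad, $y\models\kappa$, a contradiction.
\qed
\end{proof}

We now show that almost every set of blocks must be recorded in the history of
some step. The idea is to descend through the refutation while protecting a
set $W$ of blocks. A step of width~1 can forbid only the owner of the current
word. As long as some block outside $W$ is not forbidden, we redirect the word
towards it and descend further.

\begin{theorem}[lower bound]\label{th:lower}
Let $k\ge2$ and $m=10k+25$. Every refutation of $\Phi_m$ of width $1$ has cost
at least
\[
2^{2^k-3}.
\]
More generally, if at most $h$ different cubes occur in the context steps of
width greater than $1$, then the cost is at least $2^{2^k-h-3}$. In
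particular, every refutation of width $w$ has cost at least $(2^k-3)/(w+1)$.
\end{theorem}

\begin{proof}
We prove the general bound. Take the critical steps of
Lemma~\ref{lem:descent}, the step $a_0$ of its item~2, and a word $x\in X$
satisfying $\hat\gamma_{a_0}$. The word $x$ is a suffix of a concatenation
$u_1u_2\cdots$ of blocks, and we may assume that it begins within $u_1$. Let
$\tilde x$ be the suffix of $u_1u_2u_3u_4^\omega$ that begins at the same
place. Since $3\ell\ge m+2$, we have $\tilde x\models\hat\gamma_{a_0}$. Every
suffix of $\tilde x$ is owned by $u_2$, $u_3$ or $u_4$.

Call a block \emph{reserved} if it is $u_2$, $u_3$ or $u_4$, or if it owns a
word of $X$ that satisfies $\hat\gamma_a$ for some critical step $a$ of width
greater than~1. By Lemma~\ref{lem:descent}(1) and Lemma~\ref{lem:owner}, at
most $h+3$ blocks are reserved. For a critical step $a$, define the set of
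\emph{excluded} blocks
\[
\Ex(a)=\{\own(y)\mid y\in X\setminus A_a\}.
\]
Fix a set $W$ of unreserved blocks. We show that $\Ex(a)$ is exactly the
complement of $W$ for some critical step $a$. Different sets $W$ then give
different steps, and the bound follows.

A \emph{configuration} is a triple $(a,r,v)$, where $a$ is a critical step,
$v$ is a block and $r\in X$ ends in $v^\omega$, such that
\begin{description}
\item[(P1)] no suffix of $r$ has its owner in $W$;
\item[(P2)] $r\models\hat\gamma_a\wedge\Box\hat\theta_a$;
\item[(P3)] $\hat\theta_a$ is true on every word of $X$ whose owner is in
$W\cup\{v\}$.
\end{description}
The triple $(a_0,\tilde x,u_4)$ is a configuration. Choose a configuration
$(a,r,v)$ with $a$ as early as possible.

\smallskip\noindent\emph{No block of $W$ is excluded.}
Let $y\in X$ have its owner in $W$. By (P3), $y\models\hat\theta_a$. If $a$
has width greater than~1, then $y\not\models\hat\gamma_a$ because $W$ contains
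no reserved block. If $a$ has width~1, then $r\models\hat\gamma_a$ by (P2) and
$\own(r)\ne\own(y)$ by (P1). So $y\not\models\hat\gamma_a$ by
Lemma~\ref{lem:descent}(1) and Lemma~\ref{lem:owner}. In both cases
$y\in A_a$.

\smallskip\noindent\emph{Every other block is excluded.}
Suppose that some block $u$ lies outside $W\cup\Ex(a)$. Together with the
previous paragraph, this gives
\begin{equation}\label{eq:allowed}
\{y\in X\mid\own(y)\in W\cup\{u\}\}\subseteq A_a .
\end{equation}
Write $r=\pi v^\omega$ and put $s=\pi v^3u^\omega$, which belongs to $X$.

For $t\le|\pi|$, the words $s^t$ and $r^t$ share their first $m+2$ letters.
They therefore have the same owner and agree on $\hat\gamma_a$ and
$\hat\theta_a$. For $t>|\pi|$, the owner of $s^t$ is $v$ or $u$. Neither is in
$W$; for $v$, apply (P1) to the suffix $v^\omega$ of $r$. For these $t$ we
also have $s^t\models\hat\theta_a$, by (P3) or by \eqref{eq:allowed}. Finally,
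$\hat\gamma_a$ is false on all suffixes of $u^\omega$, by \eqref{eq:allowed}.
Hence no suffix of $s$ has its owner in $W$, and
\[
s\models\hat\gamma_a\wedge\Box\hat\theta_a\wedge\Diamond\Box\neg\hat\gamma_a .
\]

Lemma~\ref{lem:descent}(3) now gives a strictly earlier critical step $b$ and
a suffix $s^t$ such that $s^t\models\hat\gamma_b\wedge\Box\hat\theta_b$ and
$\hat\theta_b$ is true on $A_a$. By \eqref{eq:allowed}, the triple $(b,s^t,u)$
is a configuration. This contradicts the choice of $a$ and proves the general
bound.

\smallskip
The first statement is the case $h=0$. For the last one, a refutation of width
$w$ and cost $N$ allows $h=wN$. Hence $N\ge\log_2N\ge2^k-wN-3$. \qed
\end{proof}

\subsection{Application to the tableau}

\begin{corollary}\label{cor:tableau}
Let $k\ge2$ and $m=10k+25$. Every closed systematic tableau for $\Phi_m$
contains at least $2^{2^k-3}$ different applications of R6.
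\end{corollary}
\begin{proof}
We check that every node to which $\mathsf{next}$ is applied contains $\nx z$
or $\nx o$. Stage $t<m$ contains $I_{m-t}$, which yields $\nx z$. Every stage
contains $\Box T_m$, because the left child of R4 for this formula is
inconsistent. So every completed stage yields $\nx^mz$ or $\nx^mo$, and this
becomes $\nx z$ or $\nx o$ after $m-1$ further stages.

The persistence clause can therefore copy only an atom that $\mathsf{next}$
produces anyway. Apply Proposition~\ref{prop:sim} and
Theorem~\ref{th:lower}. \qed
\end{proof}

For instance, a delay of $m=115$ instants already forces $2^{509}$ different
applications.

Theorem~\ref{th:lower} also holds for the propositional version of the
calculus, in which $z$ and $o$ are propositional variables. Indeed, a
propositional refutation remains a refutation when they are read as stream
atoms.

\section{How to avoid the second exponential}\label{sec:upper}

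In tableau terms, a step of width~2 expands two nodes
$\Gamma\cup\{\theta\U\chi\}$ and $\Delta\cup\{\theta\U\chi\}$ together. Both
postpone the eventuality as $(\Gamma^*\wedge\Delta^*\wedge\theta)\U\chi$, and
both are refuted once all four children are. We show that this rule, combined
with caching and subsumption, removes one exponential. The argument is
organized as a type elimination, following Pratt \cite{Pratt79} and Wolper
\cite{Wolper85}.

\begin{theorem}[upper bounds]\label{th:upper}
Let $\Phi$ be an unsatisfiable set of quantifier-free formulas of total length
$n$.
\begin{enumerate}
\item $\Phi$ has a refutation of width $1$ and cost at most $2^{2^n+n}$.
\item $\Phi$ has a refutation of width $2$ and cost at most $4^n$.
\item If $\Phi$ has no stream atoms, it has a refutation of width $1$ and cost
at most $2^n$.
\end{enumerate}
The refutations in items 2 and 3 have $2^{O(n)}$ symbols in total.
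\end{theorem}

\begin{proof}
A \emph{type} is a set $\tau$ of subformulas of $\Phi$ that respects the
Boolean connectives and whose atoms are exactly the atoms of $\Phi$ true in
some state. There are at most $2^n$ types. We identify $\tau$ with the cube
that asserts its members and denies the other subformulas. A type $\tau'$ is a
\emph{successor} of $\tau$ if the following hold for the subformulas of
$\Phi$:
\begin{itemize}
\item every constraint $c\in\tau$ is in $\tau'$;
\item $\nx\phi\in\tau$ iff $\phi\in\tau'$;
\item $\theta\U\chi\in\tau$ iff $\chi\in\tau$, or $\theta\in\tau$ and
$\theta\U\chi\in\tau'$.
\end{itemize}
The successive instants of any pre-model form a path of types.

We maintain a set $Q$, initially the set of all types, such that $\neg\tau$
has been derived for each type $\tau\notin Q$. A type with no successor in $Q$
is removed by (L). A \emph{trap} is a nonempty set $B\subseteq Q$, closed
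under successors in $Q$, such that some eventuality $\theta\U\chi$ belongs to
all its members while $\chi$ belongs to none. We show below how to remove a
trap.

\smallskip\noindent\emph{The end of the elimination.}
Suppose that no removal is possible. If $\tau\in Q$ contains $\theta\U\chi$,
then a type containing $\chi$ is reachable from $\tau$ in $Q$. Otherwise the
reachable types would form a trap. An eventuality persists along a path until
it is fulfilled. By serving the eventualities cyclically, we thus obtain from
any $\tau\in Q$ an infinite path that fulfils all of them.

Turn this path into a trace. At each instant, take as store the join of the
constraints in the current type, and take the stream values from a state
realizing that type. The stores increase. Each of them entails exactly the
constraints of $\Phi$ in its type, because it is entailed by the store of the
realizing state. Induction on subformulas shows that the trace satisfies
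$\tau$.

Since $\Phi$ is unsatisfiable, no type in $Q$ includes $\Phi$. Rule (L) then
gives $\neg\bigwedge\Phi$.

\smallskip\noindent\emph{Removing a trap.}
Let $B$ be a trap for $\theta\U\chi$. For $H\subseteq B$, put
\[
\theta_H=\theta\wedge\bigwedge_{\sigma\in H}\neg\sigma,
\qquad E_H=\theta_H\U\chi,
\]
where $\theta_\emptyset$ is $\theta$ itself. Call $H$ \emph{settled} once
$\tau\to\neg E_H$ has been derived for all $\tau\in B$. The set $B$ is settled
by (L), because each $\tau\in B$ contradicts both $\theta_B$ and $\chi$. When
$\emptyset$ is settled, we obtain $\neg\tau$ for all $\tau\in B$. We use the
following observation.
\begin{quote}
Let $H'$ be settled, let $\emptyset\ne D\subseteq B$, and suppose
$H'\subseteq H\cup D$. Then one context step of width $|D|$ gives
$\tau\to\neg E_H$ for all $\tau\in D$.
\end{quote}
To prove it, let $\gamma=\bigvee D$. Since $B$ is a trap, (L) gives
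$\gamma\to(\neg\chi\wedge\nx\bigvee B)$, and hence $\gamma\to\neg\nx E_{H'}$.
The implication $(\neg\gamma\wedge\theta_H)\to\theta_{H'}$ is a tautology, so
(M) gives $((\neg\gamma\wedge\theta_H)\U\chi)\to E_{H'}$. These lines yield
the premise of (C), whose conclusion is $\gamma\to\neg E_H$.

\smallskip\noindent\emph{Item 1.}
Settle all subsets $H$ of $B$ in order of decreasing size. For $\tau\in H$,
the line $\tau\to\neg E_H$ follows by (L). For $\tau\notin H$, use
$D=\{\tau\}$ and $H'=H\cup\{\tau\}$. This costs at most $|B|\,2^{|B|}$. The
removed traps are disjoint, so the total is at most $2^n2^{2^n}$.

\smallskip\noindent\emph{Item 2.}
Enumerate $B$ as $\tau_1,\dots,\tau_N$, and put
$H_i=\{\tau_1,\dots,\tau_i\}$. We settle only the chain
$H_N,H_{N-1},\dots,H_0$. To pass from $H_i$ to $H_{i-1}$, use $H'=H_i$ and
$D=\{\tau,\tau_i\}$ for each $\tau\in B$. This costs at most $|B|^2$, and the
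total is at most $4^n$.

\smallskip\noindent\emph{Item 3.}
Always choose a trap $B$ that is minimal under inclusion. The types reachable
in $Q$ from any member of $B$ form a trap, so $B$ is strongly connected. We
claim that $|B|=1$. Otherwise every member has a successor in $B$, and we show
by induction that each subformula belongs to all members or to none, which is
absurd.

For constraints, this holds because they are preserved by successors. The
Boolean cases and the case of $\nx$ are immediate. Consider
$\phi_1\U\phi_2$. If $\phi_2$ is in all members, so is the eventuality. If
neither $\phi_1$ nor $\phi_2$ is in any member, the eventuality is in none. In
the remaining case, it belongs to a member iff it belongs to any given
successor, and strong connectivity applies.

So $B$ is a singleton, and the observation with $H'=D=B$ and $H=\emptyset$
removes it in one step of width~1.

\smallskip
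In items 2 and 3 we have written $2^{O(n)}$ lines, each of length
$2^{O(n)}$. \qed
\end{proof}

The two constructions explain the threshold. With width~1, a fact proved with
$\tau_i$ in the history cannot be freed from $\tau_i$ afterwards, and it is
proved again for each history. Theorem~\ref{th:lower} shows that no detour
through other lemmas avoids this in general. With width~2, each type can take
$\tau_i$ along as a partner.

\section{Formulas without streams}\label{sec:free}

By Theorem~\ref{th:upper}(3), the stream in $\Phi_m$ is necessary. It remains
to show that one exponential is needed even on monotone stores. A set of
constraints is \emph{independent} if none of them is entailed by the join of
the others.

\begin{theorem}\label{th:free}
Let $k\ge1$, and suppose that $\mathbf C$ has $2k+2$ independent constraints.
There is an unsatisfiable set $\Psi_k$ of length $O(k)$, without stream atoms,
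such that every refutation of $\Psi_k$ of width $w$ has cost at least $2^k/w$.
\end{theorem}
\begin{proof}
Let the constraints be $d,e,p_1,q_1,\dots,p_k,q_k$. Put
$\Psi_k=\{I,\Box T,\Diamond e\}$, where
\begin{align*}
I&=\neg d\wedge\bigwedge_i\neg\bigl((\neg d\wedge p_i)\wedge q_i\bigr),\\
T&=\bigwedge_i\bigl((\nx p_i\to p_i)\wedge(\nx q_i\to q_i)\bigr)\ \wedge\
\Bigl(e\to\bigvee_i\bigl((e\wedge p_i)\wedge q_i\bigr)\Bigr).
\end{align*}
Under $I\wedge\Box T$, no pair $p_i,q_i$ is entailed initially, these
constraints never change, and so $e$ never holds. Hence $\Psi_k$ is
unsatisfiable. The formula $T\wedge e$ is satisfiable.

For $J\subseteq\{1,\dots,k\}$, let
$c_J=\bigotimes_{i\in J}p_i\otimes\bigotimes_{i\notin J}q_i$. Let $x_J$ be a
constant trace with store $c_J\otimes d$. Apply Lemma~\ref{lem:descent} with
$g=e$ and $X=\{x_J\}$, taking for $r_0$ the trace that has store $c_J$ at
instant $0$ and then continues as $x_J$. By items 1 and~2, some context step
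contains a cube $\kappa_J$ that is false on all bad traces and has
$x_J\models\hat\kappa_J$.

Suppose that $\kappa_J=\kappa_K$ with $J\ne K$. Let $y$ be a trace with store
$c_J\otimes c_K\otimes d$ at instant $0$ and store
$c_J\otimes c_K\otimes d\otimes e$ afterwards. Its stores entail some pair
$p_i,q_i$, so $y$ is bad.

The traces $x_J$, $x_K$ and $y$ all satisfy $d\wedge\neg e$, and none of them
ever changes a $p_i$ or a $q_i$. On such traces, each $\hat\phi$ with
$\phi\in\cl(\Psi_k)$ is either constant or equivalent to one of
$p_i,q_i,\neg p_i,\neg q_i$. This is the purpose of the bracketing in $I$ and
$T$. If one of these literals has the same value on $x_J$ and $x_K$, then by
independence it has that value on $y$. Hence $y\models\hat\kappa_J$, and so
$y\models\kappa_J$, a contradiction.

The context steps therefore contain at least $2^k$ different cubes. \qed
\end{proof}

\section{Conclusions and Future Work}

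We have determined, up to the constant multiplying the input length, the
worst-case number of context steps needed to refute quantifier-free \csltl{}
formulas. The extension to streams in \cite[Sect.~6]{CTV13} changes only the
$\mathsf{next}$ operator of the tableau, yet a single two-valued stream raises
this number from exponential to doubly exponential. Selection strategies,
caching, subsumption and cuts do not prevent this. Forbidding two contexts at
once does, in a calculus that also has these features.

The context rule originates in Kozen's work on the $\mu$-calculus
\cite{Kozen83}. For \ltl, it appears in the axiomatization that Lange and
Stirling extract from focus games \cite{LS01}, and in the invariant-free
sequent calculi of Br\"unnler and Lange \cite{BL08} and of Gaintzarain et al.\
\cite{GHLNO07}. Doubly exponential upper bounds for one-pass methods are well
known \cite{Schw98,GHLNO09,Reynolds16}, and Theorem~\ref{th:upper}(1) is
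included only for comparison. The blow-up of a tree says nothing about proofs
that share subproofs, which is the case settled by Theorem~\ref{th:lower}. The
descent in its proof resembles a robber's strategy in the entanglement game of
Berwanger and Gr\"adel \cite{BG04}, where a cop can be placed only on the
robber's current vertex. The chain in Theorem~\ref{th:upper}(2) follows the
pattern of Beki\'c's elimination of one variable at a time from a system of
fixpoint equations \cite{Bekic84}.

Our lower bound concerns contexts built from the closure of the given input.
It does not cover methods that first rewrite the input, or that put already
strengthened eventualities into contexts, which the systematic tableau never
does. Our width~2 refutations come from a global elimination of types. It
would be useful to turn them into an on-the-fly procedure and to test it on
the formulas produced by abstract diagnosis.

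\end{document}
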